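# IDENTIFYING CONCEPTS BY INVERTING A LIKELIHOOD RATIO

Claude

*Autonomous unpublished manuscript*

$$
\text{true concept } z_i^*\;\xrightarrow{\ \ r_i^*\ \ }\;\frac{dP_1}{dP_0}(\mathbf x)\;\xleftarrow{\ \ r_i\ \ }\;\text{learned concept } z_i
$$

Figure 1: Flipping attribute $i$ changes the image distribution from $P_0$ to $P_1$. The likelihood ratio is a one-to-one function of the true concept and also of the learned concept, so each concept determines the other.

## ABSTRACT

An attribute label carries information about a concept because flipping the label changes the distribution of images. The main theorem of *Learning Identifiable Concepts for Compositional Image Generation* states that this information determines each scalar concept up to an invertible transformation. We give a short proof by computing one likelihood ratio in two models and inverting it. The proof needs no Jacobian, partial derivative, or rank argument. The original regularity assumption has two readings. We prove the theorem under the one that the original proof requires, and show that it is false under the literal one. We also give a necessary and sufficient condition for identifiability that does not depend on this choice.

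## 1 INTRODUCTION

Two generators can produce the same images while organizing their latent variables differently. An identifiability theorem gives conditions under which they must agree. Theorem 1 of *Learning Identifiable Concepts for Compositional Image Generation* (Anonymous, n.d.; henceforth LIC) is such a result for generators in which each binary attribute controls one scalar concept.

The proof in LIC forms the map between the two latent spaces, changes variables twice, and divides two density identities to cancel a Jacobian determinant. It then differentiates the quotient in the other latent coordinates to find zeros of the Jacobian. A rank argument supplies invertibility.

These steps can be replaced by the observation in Figure 1. The likelihood ratio between two neighboring labels is determined by the data, so both models must give the same ratio. The theorem imposes its regularity assumption on both models, and that assumption makes the ratio a strictly monotone function of the concept in each.

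The statement itself needs one correction. The regularity assumption compares two derivatives. LIC prints them at a common *noise* value, whereas its proof needs them at a common *concept* value. We use the second reading, since the first admits a counterexample.

This paper makes three contributions:

- (i) We give a short, self-contained proof of the theorem for any number of concepts, any dimension of the remaining latent part, and any ambient image dimension.
- (ii) We extend the argument to obtain a sharp condition, with no regularity assumption on the learned concepts.
- (iii) We give an explicit counterexample to the common-noise reading.

## 2 RELATED WORK

**Identifiability from Interventions.** Flipping one attribute is a single-node intervention on independent latent variables. Besides LIC, the closest results are those of Wendong et al. (2023, Theorem 4.2) and von Kügelgen et al. (2023). They allow causally dependent latents and, like LIC, differentiate a density-ratio identity to constrain a Jacobian. Our A3 is the everywhere version of the interventional discrepancy assumption of Wendong et al. Our non-identifiability construction adapts their local rotation, a device that goes back to Hyvärinen & Pajunen (1999).

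**Likelihood Ratios and Representation Learning.** The role of likelihood ratios as sufficient statistics is classical (Halmos & Savage, 1949), and such ratios underlie contrastive nonlinear ICA (Hyvärinen et al., 2019). Yi et al. (2026) show in a general measurable setting that equivalent models preserve latent log-density ratios, and combine this with model-specific rigidity arguments. Cao et al. (2026, Proposition 4.5) recover latent coordinates from normalized single-target ratios, using paired samples. Thus our identity (6) is not new, and it also occurs in LIC. The simplification is to obtain it directly on the image space and then invert it, which removes the remainder of the differential argument.

## 3 CONCEPT IDENTIFICATION

Section 3.1 sets up the model and Section 3.2 explains the regularity assumption. Section 3.3 states the theorem, and Section 3.4 gives the sharp condition.

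### 3.1 IMAGE GENERATION PROCESS

Given an observed label $\mathbf A\in\{0,1\}^n$, the true process and the learned model generate images by

$$
\mathbf x=g(\mathbf Z^*),\qquad \mathbf Z^*=(z_1^*,\dots,z_n^*,\mathbf z_c^*),\qquad z_i^*=f^*_{i,A_i}(\epsilon_i^*), \tag{1}
$$

$$
\mathbf x=G(\mathbf Z),\qquad \mathbf Z=(z_1,\dots,z_n,\mathbf z_c),\qquad z_i=f_{i,A_i}(\epsilon_i). \tag{2}
$$

The concepts are scalar. In each model, the noises and the remaining part are mutually independent, with laws that do not depend on the label. The remaining part, if present, has a positive density on a connected open set, such as all of $\mathbb R^{d_c}$. The domain of the generator is the product of this set with the sets of possible concept values.

The model *matches the data* if (1) and (2) give the same distribution of $\mathbf x$ for each observed label. This is the meaning used in Eqs. (11)–(12) of LIC.

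### 3.2 CONCEPT REGULARITY

Let $f_{i,a}$ be a $C^2$-diffeomorphism onto its range, and let the noise density $p_i$ be positive and $C^1$. Then $f_{i,a}(\epsilon_i)$ has a positive $C^1$ density $q_{i,a}$ on an open interval. Starred symbols denote the same objects in the true process.

LIC requires $(p_i/f'_{i,1})'$ and $(p_i/f'_{i,0})'$ to differ. Differentiating $q_{i,a}\circ f_{i,a}=p_i/|f'_{i,a}|$ gives

$$
\left(\frac{p_i}{f'_{i,a}}\right)'(\epsilon)=p_i(\epsilon)\,(\log q_{i,a})'\big(f_{i,a}(\epsilon)\big),
$$

so the requirement compares the log-derivatives of the two concept densities.

The proof in LIC writes both $f_{i,0}(\epsilon)$ and $f_{i,1}(\epsilon)$ for a single concept value $t$, at which it takes both densities to be positive. It uses the requirement only to conclude that

$$
r_i'(t)\neq0\quad\text{for every } t,\qquad\text{where } r_i:=q_{i,1}/q_{i,0}. \tag{3}
$$

We therefore take (3), on a common range, as the assumption. Inserting the same noise value into both branches would instead give

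$$
(\log q_{i,1})'\big(f_{i,1}(\epsilon)\big)\neq(\log q_{i,0})'\big(f_{i,0}(\epsilon)\big)\quad\text{for every }\epsilon. \tag{4}
$$

Section 4 shows that (4) excludes even a Gaussian mean shift and does not imply identifiability.

### 3.3 IDENTIFIABILITY GUARANTEE

The following is Theorem 1 of LIC, with regularity read as in (3). We prove it in Appendix A.

**Theorem 1 (Identification of the concepts).** *Suppose that the process (1) and the model (2) both satisfy the following conditions.*

- *A1 (Densities): Each noise density is $C^1$ and positive on $\mathbb R$.*
- *A2 (Invertibility): The generator and both branch functions of each concept are $C^2$-diffeomorphisms onto their ranges.*
- *A3 (Regularity): The two branches of each concept have a common range, on which (3) holds.*
- *A4 (Variability): For each $i$, some two observed labels differ in entry $i$ alone.*

*Suppose that the model matches the data. Then $\mathcal X=\operatorname{im}g\cap\operatorname{im}G$ has probability one, and for each $i$ there is an invertible function $h_i$ such that*

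$$
z_i^*(\mathbf x)=h_i\big(z_i(\mathbf x)\big)\qquad\text{for every }\mathbf x\in\mathcal X.
$$

*Here $z_i^*(\mathbf x)$ and $z_i(\mathbf x)$ are the $i$-th coordinates of $g^{-1}(\mathbf x)$ and $G^{-1}(\mathbf x)$.*

A1 and A2 provide positive continuous densities and make the concepts continuous functions of the image. A4 provides a likelihood ratio involving only one concept, and A3 makes that ratio one-to-one.

LIC takes $\operatorname{im}g=\operatorname{im}G$ for granted when it treats $g^{-1}\circ G$ as a diffeomorphism. Our proof does not need this. When it holds, the conclusion applies at every latent point, and our formula $h_i=(r_i^*)^{-1}\circ r_i$ is a $C^1$-diffeomorphism between the full concept ranges.

### 3.4 A SHARP CONDITION

Monotonicity gives the shortest proof, but a weaker condition on the true process suffices:

- *R: For each $i$, the branches $f^*_{i,0}$ and $f^*_{i,1}$ have a common range, and $r_i^*$ is constant on no nonempty open interval.*

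**Theorem 2 (Sharp regularity).** *Let the true process satisfy A1, A2, and A4.*

*(a) If R holds, then every matching model that satisfies A1, A2, and $\operatorname{im}G=\operatorname{im}g$ identifies each concept up to a homeomorphism.*

*(b) Suppose that R fails for concept $i$ and that $\mathbf z_c^*$ is standard Gaussian of dimension at least one. Then there is a matching model satisfying A2, with the same noises, branch functions, and image set, in which $z_i^*$ is not almost surely a function of $z_i$.*

The proof is in Appendix B. For a Gaussian remaining part and a common image set, R is thus necessary and sufficient. In that setting, part (a) covers every process for which the conclusion is true, under either reading of the original assumption.

## 4 EXAMPLES

**A change of mean.** Let $\epsilon\sim\mathcal N(0,1)$ and $f_a(\epsilon)=\epsilon+a$. Then $r(t)=e^{t-1/2}$, so A3 holds. Condition (4) fails, since both sides equal $-\epsilon$.

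**A change of variance.** With the same noise, let $f_0(\epsilon)=\epsilon$ and $f_1(\epsilon)=2\epsilon$. Then $r(t)=\frac12e^{3t^2/8}$. A3 fails at zero, but R holds.

**A counterexample to the common-noise reading.** Take $n=1$ with both labels observed. Let $\epsilon$ and $z_c$ be independent standard Gaussians, and let $g$ be the identity on $(0,1)\times\mathbb R$. Define

$$
q_a(t)\propto\exp\!\big(t^2+a\,(t-\tfrac12)_+^2\big)\quad(0<t<1),\qquad f_a=F_a^{-1}\circ\Phi,
$$

where $F_a$ and $\Phi$ are the distribution functions of $q_a$ and $\mathcal N(0,1)$. Each $q_a$ is positive and $C^1$, so A1, A2, and A4 hold.

The ratio $q_1/q_0$ is constant on $(0,\frac12]$ and strictly increasing afterwards. Since both densities integrate to one, $q_1-q_0$ is first negative and then positive. The function $F_1-F_0$ vanishes at both endpoints, so it is negative on $(0,1)$. Hence $f_1>f_0$, and

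$$
(\log q_1)'(f_1(\epsilon))\ \ge\ 2f_1(\epsilon)\ >\ 2f_0(\epsilon)\ =\ (\log q_0)'(f_0(\epsilon)).
$$

Thus (4) holds, while R fails on $(0,\frac12)$. Theorem 2(b) gives a matching model that does not identify the concept. That model has the same noise and branches, so it also satisfies (4).

## 5 LIMITATIONS, DISCUSSION, AND CONCLUSION

As in LIC, the guarantee concerns scalar concepts and exact matching of the label-conditional distributions. It gives no finite-sample bound. It also requires the reading (3), because the statement with (4) is false.

Within this setting, each concept is a monotone reparametrization of the likelihood ratio between two neighboring labels. A model that reproduces the data reproduces that ratio, and therefore recovers the concept.

## REFERENCES

Anonymous. Learning identifiable concepts for compositional image generation. Manuscript under double-blind review, n.d.

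Haofan Cao, Zichen Hao, Zhichao You, Liang Guo, and Tianrui Li. Logarithmic interventions suffice for nonlinear causal representation learning. *arXiv:2612.07642*, 2026.

Paul R. Halmos and Leonard J. Savage. Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Annals of Mathematical Statistics*, 20(2):225–241, 1949.

Aapo Hyvärinen and Petteri Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12(3):429–439, 1999.

Aapo Hyvärinen, Hiroaki Sasaki, and Richard Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. In *AISTATS*, 2019.

Julius von Kügelgen, Michel Besserve, Liang Wendong, Luigi Gresele, Armin Kekić, Elias Bareinboim, David M. Blei, and Bernhard Schölkopf. Nonparametric identifiability of causal representations from unknown interventions. In *NeurIPS*, 2023. arXiv:2306.00542.

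Liang Wendong, Armin Kekić, Julius von Kügelgen, Simon Buchholz, Michel Besserve, Luigi Gresele, and Bernhard Schölkopf. Causal component analysis. In *NeurIPS*, 2023. arXiv:2305.17225.

Soheun Yi, Yizhou Lu, Chandler Squires, and Pradeep Ravikumar. Concept modulation models: A unified framework for identifiability and extrapolation. *arXiv:2606.18509*, 2026.

## A PROOF OF THE IDENTIFIABILITY THEOREM

*Proof of Theorem 1.* Both image sets have probability one under every observed label, so $\mathcal X$ does too. Fix $i$, and let $P_0$ and $P_1$ be the image distributions for the two labels in A4, indexed by their $i$-th entry.

By independence, flipping this entry from $0$ to $1$ multiplies the density of $\mathbf Z^*$ by $r_i^*(z_i^*)$ and the density of $\mathbf Z$ by $r_i(z_i)$. Computing the probability of a Borel set $B\subseteq\mathcal X$ in each model gives

$$
\int_B r_i^*\big(z_i^*(\mathbf x)\big)\,dP_0\;=\;P_1(B)\;=\;\int_B r_i\big(z_i(\mathbf x)\big)\,dP_0. \tag{5}
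$$

The integrands therefore agree $P_0$-almost surely. They are continuous, and every nonempty relatively open subset of $\mathcal X$ has positive probability, because $g$ is continuous and $\mathbf Z^*$ has a positive density. Hence

$$
r_i^*\big(z_i^*(\mathbf x)\big)=r_i\big(z_i(\mathbf x)\big)\qquad\text{for all }\mathbf x\in\mathcal X. \tag{6}
$$

By A3 and Rolle's theorem, $r_i^*$ and $r_i$ are one-to-one. So $h_i=(r_i^*)^{-1}\circ r_i$ is a bijection from $z_i(\mathcal X)$ onto $z_i^*(\mathcal X)$, and $z_i^*=h_i(z_i)$. $\square$

## B PROOF OF THE SHARP CONDITION

*Proof of Theorem 2(a).* Fix $i$ and take $P_0,P_1$ as above. By R they have the same null sets, so the two laws of the learned concept $z_i$ do too. The ranges of $f_{i,0}$ and $f_{i,1}$ are open intervals and must therefore coincide. This holds for every $i$. The derivation of (6) did not use (3), so (6) holds here as well.

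For a fixed $t$, the set $\{\mathbf x:z_i(\mathbf x)=t\}$ is the image under $G$ of a product of connected sets. The values of $z_i^*$ on it thus form an interval. By (6), $r_i^*$ is constant on that interval, so by R the interval is a single point. Hence $z_i^*=h_i(z_i)$ for some function $h_i$. Fixing the other coordinates in $g^{-1}\circ G$ shows that $h_i$ is continuous.

Suppose that $r_i$ were constant on a nonempty open interval $J$. By (6), $r_i^*$ would be constant on $z_i^*(\{\mathbf x:z_i(\mathbf x)\in J\})$. This set is nonempty and open, since $g^{-1}\circ G$ is a homeomorphism and coordinate projections are open maps. That contradicts R.

We may therefore exchange the two models and express $z_i$ as a continuous function of $z_i^*$. This function is the inverse of $h_i$. $\square$

*Proof of Theorem 2(b).* Extend the concept densities by zero. Since R fails, there are $a\in\{0,1\}$, a constant $c\ge0$, and a nonempty open interval $J$ in the range of $f^*_{i,a}$ such that $q^*_{i,1-a}=c\,q^*_{i,a}$ on $J$. If the two ranges differ, take $J$ inside one and outside the other, with $c=0$.

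Let $F$ be the distribution function of $q^*_{i,a}$. For a latent point, write $t$ for its $i$-th coordinate and $w$ for the first coordinate of its remaining part. The map

$$
(t,w)\mapsto(u,v)=(F(t),\Phi(w))
$$

is a $C^2$-diffeomorphism from $J\times\mathbb R$ onto an open rectangle. Under every label, $(t,w)$ is independent of the other latent coordinates. Its law on $J\times\mathbb R$ becomes a constant multiple of area in the coordinates $(u,v)$.

Choose a closed disc in the rectangle, with center $(u_0,v_0)$ and radius $3\rho$. Choose a smooth function $\theta$ equal to $\pi/2$ on $[0,\rho]$ and to $0$ on $[2\rho,\infty)$. Rotate each point at distance $s$ from the center through the angle $\theta(s)$. This map is smooth, its inverse uses $-\theta$, and it preserves the polar area element $s\,ds\,d\varphi$.

Transfer the map back to $(t,w)$, extend it by the identity, and leave all other coordinates fixed. The result is a $C^2$-diffeomorphism $T$ of the latent domain that preserves the latent distribution under every label.

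Keep the true noises and branches, and set $G=g\circ T$. This model matches the data and has the same image set. The true latent vector of $G(\mathbf Z)$ is $T(\mathbf Z)$. On the inner disc of radius $\rho$, which has positive probability when $A_i=a$, this gives

$$
F(z_i^*)=u_0-\big(\Phi(w)-v_0\big),
$$

where $w$ is the first coordinate of the learned $\mathbf z_c$. For fixed $z_i$, the true concept is thus strictly monotone in the independent Gaussian variable $w$ on this region. By Fubini's theorem, $z_i^*$ is not almost surely a function of $z_i$. $\square$
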